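# Approximation schemes and exact asymptotics for Euclidean hub-and-spoke networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of hubs in a planar region with uniform demand, when one pays for the hubs, for a backbone network joining them, and for the distance from each customer to the nearest hub. For convex polygons, Carlsson and Jia gave approximation ratios between 3.12 and 7.69 for five backbones: the Steiner tree, minimum spanning tree, travelling salesman tour, star, and complete graph. We lower all five ratios to $1+\epsilon$, for any nondecreasing fixed cost. We also obtain $1+\epsilon$ for a complete bipartite backbone whose suppliers lie in the polygon, and $5/2+\epsilon$ for capacitated vehicle tours. For fixed $\epsilon$, a succinct description of the solution is found with a number of real-arithmetic operations that is linear in the number of vertices and suppliers and logarithmic in the permitted number of hubs. The dependence on $\epsilon$ is $2^{\mathrm{poly}(1/\epsilon)}$. In addition, for any fixed region with Lipschitz boundary, we determine the exact asymptotic cost and the unique optimal hub density for the complete graph, closing a gap of $2^{1/5}$.

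## 1 Introduction

A distribution network with many hubs keeps its customers close to a point of service, but it is expensive to build and to connect. Carlsson and Jia [4] modelled this trade-off for a planar region $R$ with uniform demand. A finite, nonempty hub set $X\subset R$ incurs three costs:

1. a *fixed cost* $\mathrm{Fix}(|X|)$, determined by the number of hubs;
2. a *backbone cost*, proportional to the length $\mathrm{BBN}(X)$ of a network joining the hubs; and
3. a *local cost*, proportional to the Fermat-Weber integral $\mathrm{FW}(X,R)=\int_R d(x,X)\,dx$.

Given $\phi\ge 0$ and $\psi>0$, the problem is to
$$\underset{X}{\text{minimize}}\quad \mathrm{Fix}(|X|)+\phi\,\mathrm{BBN}(X)+\psi\,\mathrm{FW}(X,R).\tag{1}$$
The paper [4] describes optimal or nearly optimal layouts when demand is large, and gives a constant-factor algorithm for convex polygons under a constraint $|X|\le k_0$. We improve both results.

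Part I concerns a fixed region with Lipschitz boundary. For the complete graph, Theorem 7 of [4] locates the asymptotic optimum within a factor $2^{1/5}$. We find its exact value and the unique optimal density, and we show that the density proposed in [4] is never optimal. The same theorem treats star and complete bipartite backbones. It also allows fixed costs $a|X|^\theta$ with $0<\theta\le1$, and its error bound is uniform in the cost coefficients.

Part II contains our main result. For a convex polygon we construct a list of $2^{\mathrm{poly}(1/\epsilon)}\log(2k_0)$ layouts that does not depend on $\mathrm{Fix}$, $\phi$ or $\psi$. For each of six backbone topologies, each nonnegative nondecreasing $\mathrm{Fix}$, and all $\phi$ and $\psi$, the list contains a $(1+\epsilon)$-optimal solution that obeys $|X|\le k_0$ exactly. The polygon may be arbitrarily thin.

For the seventh topology of [4], capacitated vehicle routing, we reach only $5/2+\epsilon$; no ratio is given for it in [4]. Our constants are very large, so Part II settles what can be approximated but does not replace the simple algorithms of [4] in practice.

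### Related work

The travelling salesman case of (1) was studied in [5]. Xie and Ouyang [17] proposed elongated hexagonal cells for it. Chen and Xie [7] recently proved these asymptotically optimal in a large square, for each fixed routing weight. For general convex polygons and arbitrary parameters, the best ratios that we know of are those reported in [4], which are reproduced in Table 1.

Without a backbone, the constrained problem is the continuous $k$-medians problem, for which fast algorithms with ratios 2.74 [6] and 2.002 [14] are known. That special case can also be approached by discretizing the demand and using the scheme of Arora, Raghavan and Rao [1], as can the variants that reduce to ordinary facility location. Discretization takes time at least linear in the number of hubs. We know of no earlier scheme that combines the backbones considered here with a general fixed cost.

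The continuum limit of the Fermat-Weber term is standard [2]. The closest precedent for Part I is due to Buttazzo, Guarino Lo Bianco and Oliviero [3]. They add a pairwise routing term to that limit for a prescribed number of hubs, derive a first-order condition, iterate it numerically, and analyze a regime in which the density concentrates at a point. When the number of hubs is free, we show that the analogous iteration is a contraction and that its fixed point solves the discrete problem asymptotically.

Several of our tools are borrowed. The metric used for the contraction is Thompson's [16], and the logarithmic change of variables comes from geometric programming [8]. Cutting and patching tours along a grid goes back at least to Karp [12]. Our list is an approximate Pareto set in the spirit of [15]. The bounding box and the projection step are taken from [4].

### Backbone network topologies

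**Trees and tours.** We write $\mathrm{Steiner}(X)$, $\mathrm{MST}(X)$ and $\mathrm{TSP}(X)$ for the lengths of a shortest Steiner tree, spanning tree and closed tour. We call these three backbones *tree-like*.

**Sums of distances.** The star, the complete bipartite graph to a given nonempty set $Y$ of suppliers, and the complete graph have lengths
$$\mathrm{SN}(X)=\min_r\sum_{x\in X}\|x-r\|,\quad \mathrm{CBG}(X)=\sum_{x\in X}\sum_{y\in Y}\|x-y\|,\quad \mathrm{CG}(X)=\frac12\sum_{x,x'\in X}\|x-x'\|.$$
Together with the tree-like backbones, these are *the six backbones*.

**Vehicle tours.** $\mathrm{VRP}(X)$ is the least total length of closed tours that cover $X$, start at a geometric median of $X$, and serve at most $\kappa$ hubs each.

### Notational conventions

We write $d(x,X)$ for the distance from $x$ to $X$, and $c$ for a positive constant that may vary between occurrences. In Part I, $c$ and the constants in $O$, $\Omega$ and $\Theta$ depend only on $R$ and $\theta$. In Part II they are absolute. Statement numbers in [4] refer to its manuscript of June 2013.

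# Part I. Asymptotic analysis

## 2 Backbones that are sums of distances

Our starting point is the moment theorem of Fejes Tóth [9, 10]. Let $\alpha\approx0.3772$ be the integral of the distance to the center over a regular hexagon of unit area.

**Theorem 1.** *If $Q$ is a square of side $\delta$ and $X$ is a set of at most $j$ points, then $\mathrm{FW}(X,Q)\ge\alpha\delta^3j^{-1/2}$.*

Throughout this part, $R$ is compact and has positive area, and its boundary is covered by finitely many rotated Lipschitz graphs. We fix $\theta\in(0,1]$ and treat three backbones at once through the objective
$$F(X)=a|X|^\theta+\sum_{x\in X}w(x)+\phi\,\mathrm{CG}(X)+\psi\,\mathrm{FW}(X,R),\qquad w(x)=\sum_j\nu_j\|x-y_j\|.\tag{2}$$
The finitely many points $y_j$ lie in $\operatorname{conv}R$, and $a,\phi,\nu_j\ge0$. We put $\nu=\sum_j\nu_j$ and assume $a+\nu+\phi>0$.

### 2.1 The optimal density

For a hub density $\rho$ on $R$, the marginal cost of a hub at $x$ is
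$$U_\rho(x)=a\theta\Big(\int_R\rho\Big)^{\theta-1}+w(x)+\phi\int_R\|x-y\|\rho(y)\,dy .$$
Define $T\rho=(\psi\alpha/(2U_\rho))^{2/3}$. If $a=\phi=0$, then $T\rho$ does not depend on $\rho$, and we call it $\rho^*$. It may be infinite at one point. Otherwise $\rho^*$ is given by the next lemma.

**Lemma 2.** *If $a+\phi>0$, then $T$ has exactly one positive continuous fixed point $\rho^*$, and its iterates converge to $\rho^*$ geometrically.*

*Proof.* The positive continuous functions on $R$ are preserved by $T$ and are complete in the metric $\|\log\rho-\log\rho'\|_\infty$. Suppose $e^{-t}\le\rho/\rho'\le e^t$. Since $|\theta-1|\le1$, comparing term by term gives $e^{-t}\le U_\rho/U_{\rho'}\le e^t$. Hence $T$ is a contraction with ratio $2/3$. □

Write $U=U_{\rho^*}$ and $m=\int_R\rho^*$, and set
$$E=am^\theta+\int_R w\rho^*+\frac\phi2\int_R\int_R\|x-y\|\rho^*(x)\rho^*(y)\,dx\,dy+\psi\alpha\int_R(\rho^*)^{-1/2}.$$
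The last term equals $2\int_R\rho^*U$.

**Lemma 3.** *Put $\bar U=am^{\theta-1}+\nu+\phi m$. There is a point $x_0\in\operatorname{conv}R$ such that, on $R$,*
$$\rho^*(x)=\Omega(m),\qquad \rho^*(x)=O(m\|x-x_0\|^{-2/3}).$$
*Moreover $E=\Theta(\psi m^{-1/2})=\Theta(m\bar U)$. In particular, $m\to\infty$ exactly when $(a+\nu+\phi)/\psi\to0$.*

*Proof.* Let $x_0$ minimize $U$ on $\operatorname{conv}R$. For $x\in R$, the triangle inequality gives
$$2U(x)\ge U(x)+U(x_0)\ge(\nu+\phi m)\|x-x_0\|.$$
Also $U(x)\ge a\theta m^{\theta-1}$. Thus $c\bar U\|x-x_0\|\le U(x)\le O(\bar U)$. Substitute these bounds into $\rho^*=T\rho^*$ and integrate. Since $\|x\|^{-2/3}$ is locally integrable, we get $m=\Theta((\psi/\bar U)^{2/3})$. This yields the two bounds on $\rho^*$ and the relation $\psi m^{-1/2}=\Theta(m\bar U)$. The last term of $E$ is then $\Theta(\psi m^{-1/2})$, and the others are $O(m\bar U)$. □

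**Theorem 4.** *Suppose $m$ exceeds a constant depending only on $R$ and $\theta$. Then*
$$\inf_XF(X)=\big(1+O(m^{-1/4})\big)E.$$
*Suppose further that $\nu=0$ and $F(X)\le(1+\zeta)E$, where $\zeta\ge m^{-1/4}$ is sufficiently small. Then, for every 1-Lipschitz function $g$ with $|g|\le1$,*
$$\sum_{x\in X}g(x)=\int_Rg\rho^*+O(\sqrt\zeta\,m).\tag{3}$$

*Proof.* Lay down a square grid of side $\delta=m^{-1/4}$. The letters $Q,Q'$ range over the grid squares contained in $R$. The other squares meeting $R$ are called *partial*.

For $t\ge\delta$, there are $O(t/\delta)$ partial squares within distance $t$ of $x_0$. Summing the bound of Lemma 3 over dyadic $t$ shows that the partial squares have total $\rho^*$-mass $O(m\delta\sum_t t^{1/3})=O(\delta m)$. Define
$$m_Q=\int_Q\rho^*,\qquad w_Q=\min_Qw,\qquad d_{QQ'}=\operatorname{dist}(Q,Q'),\qquad U_Q=\frac{\psi\alpha\delta^3}{2m_Q^{3/2}}.$$
Then $m_Q=\Omega(\delta^{-2})$. The average $m_Q/\delta^2$ lies between the extremes of $\rho^*$ on $Q$, so $U_Q$ is a value taken by $U$ on $Q$. Both $w$ and $U$ are $(\nu+\phi m)$-Lipschitz, and therefore
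$$am^\theta+\sum_Qm_Qw_Q+\frac\phi2\sum_{Q,Q'}d_{QQ'}m_Qm_{Q'}+2\sum_Qm_QU_Q=E+O(\delta E),\tag{4}$$
$$0\le U_Q-L_Q\le O(\delta\bar U),\quad\text{where } L_Q=a\theta m^{\theta-1}+w_Q+\phi\sum_{Q'}d_{QQ'}m_{Q'}.\tag{5}$$

**Upper bound.** For each $Q$, tile the plane with regular hexagons of area $\delta^2/(m_Q-c\sqrt{m_Q})$. If $c$ is a large enough constant, at most $m_Q$ of them meet $Q$. Project their centers onto $Q$ and use these points as hubs. The local cost in $Q$ is at most
$$(1+O(\delta))\,\psi\alpha\delta^3m_Q^{-1/2}=(1+O(\delta))\,2m_QU_Q.$$
Cut each partial square into $O(\delta^{-2})$ squares of side at most $\delta^2$. In each of these that meets $R$, place a hub at a point of $R$. This adds $O(\delta m)$ hubs, each raising the fixed and backbone costs by $O(\bar U)$. The local cost in the partial squares is $O(\psi\delta^3)=O(\delta E)$. By (4), the total is at most $E+O(\delta E)$.

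**Lower bound.** Let $X$ be arbitrary, with $k_Q$ hubs in the interior of $Q$. Inside $Q$, consider the concentric square at distance $\delta^2$ from $\partial Q$. Place $f=O(1/\delta)$ auxiliary points along its boundary, at spacing at most $\delta^2$.

For a customer in the inner square, some auxiliary point is at least as close as $\partial Q$. The other customers of $Q$ occupy area $O(\delta^3)$ and are within $O(\delta^2)$ of an auxiliary point. Theorem 1 thus gives
$$\mathrm{FW}(X,Q)\ge\alpha\delta^3(k_Q+f)^{-1/2}-O(\delta^5).$$
Choose $\eta=O(\delta)$ with $f/m_Q\le\eta\le1$ for all $Q$, and set
$$\tau_Q=\min\{k_Q/m_Q,\,20\},\qquad u_Q=\log(\tau_Q+\eta)\le\log21.$$
We have $(k_Q/m_Q+\eta)^{-1/2}\ge1-u_Q/2+u_Q^2/40$. When $k_Q\le20m_Q$, this is Taylor's theorem for $e^{-u/2}$. Otherwise the right side is negative. Hence
$$\psi\,\mathrm{FW}(X,R)\ge\sum_Qm_QU_Q\big(2-u_Q+u_Q^2/20\big)-O(\delta E).\tag{6}$$

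Give each hub $x$ in the interior of $Q$ the weight $\omega_x=\tau_Qm_Q/k_Q\le1$, and give all other hubs weight zero. Let $F_\omega\le F(X)$ be the value of (2) when, in its first three terms, hubs are counted with weight $\omega_x$ and pairs with weight $\omega_x\omega_{x'}$. Since $e^u\ge1+u$,
$$\tau_Q\ge1+u_Q-O(\delta),\qquad \tau_Q\tau_{Q'}\ge1+u_Q+u_{Q'}-O(\delta).\tag{7}$$
Put $\tilde k=\sum_Q\tau_Qm_Q$ and $\bar u=\sum_Qm_Qu_Q/m$. Jensen's inequality, with $u=0$ on the partial squares, gives $e^{\bar u}\le\tilde k/m+O(\delta)$. It follows that
$$(\tilde k/m)^\theta\ge1+\theta\bar u-O(\delta).\tag{8}$$
Indeed, (8) is trivial if $\bar u\le-1/\theta$. Otherwise $e^{\bar u}$ is bounded away from zero, so $(\tilde k/m)^\theta\ge e^{\theta\bar u}-O(\delta)$.

Combining (4) and (6)–(8), we obtain
$$F_\omega\ge E-O(\delta E)+\sum_Qm_Q(L_Q-U_Q)u_Q+\frac1{20}\sum_Qm_QU_Qu_Q^2.$$
By (5) and $u_Q\le\log 21$, the first sum is at least $-O(\delta E)$. Thus
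$$F(X)\ge F_\omega\ge E-O(\delta E)+\frac1{20}\sum_Qm_QU_Qu_Q^2,\tag{9}$$
which proves the first assertion.

**The distribution of the hubs.** Let $\nu=0$. Then $\rho^*=\Omega(m)$ implies $U=\Omega(\bar U)$ on $R$. If $F(X)\le(1+\zeta)E$, then (9) gives $\sum_Qm_Qu_Q^2=O(\zeta m)$. As $|\tau_Q-1|\le21|u_Q|+\eta$, the Cauchy–Schwarz inequality yields
$$\sum_Qm_Q|\tau_Q-1|=O(\sqrt\zeta\,m).$$
So (3) holds for the weighted hubs. In particular, for small $\zeta$ we have $\tilde k=\Theta(m)$, and $\sum_{x'}\omega_{x'}\|x-x'\|=\Omega(m)$ for every $x\in R$.

Let $\lambda m=\sum_x(1-\omega_x)$ be the omitted weight. Using $1-\omega_x\omega_{x'}\ge(1-\omega_x)\omega_{x'}$, we find
$$F(X)-F_\omega\ge a\big((\tilde k+\lambda m)^\theta-\tilde k^\theta\big)+c\phi\lambda m^2\ge cE\min\{\lambda,1\}.$$
The left side is $O(\zeta E)$ by (9). Hence $\lambda=O(\zeta)$, and (3) follows. □

### 2.2 The case $\mathrm{Fix}(\cdot)=0$ and $\mathrm{BBN}(\cdot)=\mathrm{CG}(\cdot)$

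**Corollary 5.** *The equation*
$$V(x)=\int_R\|x-y\|\,V(y)^{-2/3}\,dy\tag{10}$$
*has a unique positive continuous solution on $R$. As $\phi/\psi\to0$ with $\phi>0$,*
$$\inf_X\{\phi\,\mathrm{CG}(X)+\psi\,\mathrm{FW}(X,R)\}=\Big(1+O\big((\phi/\psi)^{1/10}\big)\Big)\frac52\Big(\frac\alpha2\Big)^{4/5}\phi^{1/5}\psi^{4/5}\int_RV^{1/3}.$$
*Every asymptotically optimal family of layouts has $|X|\sim(\psi\alpha/(2\phi))^{2/5}\int_RV^{-2/3}$, and its limiting distribution has density proportional to $V^{-2/3}$.*

*Proof.* Take $a=\nu=0$. The substitution $\rho=(\psi\alpha/(2\phi))^{2/5}V^{-2/3}$ turns $T\rho=\rho$ into (10). We have $E=\frac52\int_R\rho^*U$ and $m=\Theta((\psi/\phi)^{2/5})$. Now apply Lemma 2 and Theorem 4. □

*Remark 6.* The "less contracted honeycomb" of [4] has density proportional to $(\|x-\bar x\|+c'')^{-2/3}$, for a point $\bar x$ and a constant $c''$. If this density were optimal, then $V$ would be affine along rays from $\bar x$ in the interior of $R$. But the right side of (10) is strictly convex along every line, because $R$ has positive area. That layout therefore loses a constant factor greater than one on every region considered here.

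### 2.3 The case of nonzero fixed costs

Deleting the complete-graph term from (2) and taking equal weights $\nu_j$ gives the complete bipartite problem. A single point $y_1$ gives a star rooted at $y_1$. The error in Theorem 4 is uniform in $y_1$, so for a free root one simply minimizes $E$ over $y_1\in\operatorname{conv}R$.

Section 4 of [4] takes fixed cost $at^p|X|^{1-p}$, backbone coefficient $bt^q$ and $\psi=t$, and lets $t\to\infty$. It does not treat the threshold $p=3q/(2q+1)$ for stars and bipartite graphs, or $p=(3q+2)/(2q+3)$ for complete graphs. At these thresholds all three costs have the same order. Theorem 4 covers every $p,q\in[0,1)$, including the thresholds.

# Part II. Algorithmic analysis

## 3 An approximation scheme for (1)

The region is now a convex polygon $C$ with $n$ vertices and area $A>0$, and we require $|X|\le k_0$. We assume $Y\subset C$. When the bipartite backbone is not of interest, take $Y$ to be any one point of $C$. Real arithmetic, comparisons, square roots, floors and evaluations of $\mathrm{Fix}$ each count as one operation.

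**Theorem 7.** *Given $C$, $Y$, $k_0$ and $\epsilon\in(0,1)$, one can deterministically compute, in*
$$2^{\mathrm{poly}(1/\epsilon)}\,(n+|Y|+\log k_0)$$
*operations, descriptions of at most $2^{\mathrm{poly}(1/\epsilon)}\log(2k_0)$ hub sets $Z\subset C$. Each comes with labels*
$$\hat k\ge|Z|,\qquad\widehat{\mathrm{FW}}\ge\mathrm{FW}(Z,C),\qquad\widehat{\mathrm{BBN}}\ge\mathrm{BBN}(Z),$$
*the last for each of the six backbones. For every hub set $X\subset C$ with $|X|\le k_0$, one of these sets satisfies*
$$\hat k\le|X|,\qquad\widehat{\mathrm{FW}}\le(1+\epsilon)\mathrm{FW}(X,C),\qquad\widehat{\mathrm{BBN}}\le(1+\epsilon)\mathrm{BBN}(X)\tag{11}$$
*for all six backbones simultaneously. Each description consists of $\mathrm{poly}(1/\epsilon)$ numbers. From it and $C$, the points of $Z$ can be listed, possibly with repetitions, in $O(\hat k\log n)+\mathrm{poly}(1/\epsilon)$ operations.*

**Corollary 8.** *Let $\mathrm{Fix}$ be nonnegative and nondecreasing. Within the same time bounds, problem (1) on $C$ with $|X|\le k_0$ can be approximated within $1+\epsilon$ for each of the six backbones, and within $5/2+\epsilon$ for $\mathrm{VRP}$.*

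*Proof.* Among the sets with $\hat k\le k_0$, return one minimizing $\mathrm{Fix}(\hat k)+\phi\,\widehat{\mathrm{BBN}}+\psi\,\widehat{\mathrm{FW}}$. The first assertion follows from (11).

For vehicle tours, Haimovich and Rinnooy Kan [11] proved that, with $k=|X|$,
$$\max\{\mathrm{TSP}(X),\,2\,\mathrm{SN}(X)/\kappa\}\le\mathrm{VRP}(X)\le2\lceil k/\kappa\rceil\,\mathrm{SN}(X)/k+\mathrm{TSP}(X).$$
A closed curve of length $\ell$ lies within $\ell/4$ of the midpoint of two points that bisect it. Hence $\mathrm{SN}(X)/k\le\mathrm{TSP}(X)/4$, and
$$\mathrm{VRP}(X)\le\frac2\kappa\mathrm{SN}(X)+\frac32\mathrm{TSP}(X)\le\frac52\mathrm{VRP}(X).$$
Use $\frac2\kappa\widehat{\mathrm{SN}}+\frac32\widehat{\mathrm{TSP}}$ as the backbone label, and rescale $\epsilon$. □

The idea behind Theorem 7 is that every layout is close either to one with few hubs or to one assembled from a few repeating patterns. Assembling the patterns requires some extra hubs. We make room for them beforehand by deleting hubs that contribute little.

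From now on $1/\epsilon$ is a sufficiently large integer. It is enough to prove (11) with $1+O(\epsilon)$ in place of $1+\epsilon$. After a similarity, a diameter of $C$ joins $(0,0)$ to $(1,0)$. Let $h\le1$ be the height of the bounding box, so that $h/2\le A\le h$. With a hub set $X$ we associate the numbers
$$s=\frac{\mathrm{FW}(X,C)}{A}\le1,\qquad N=\frac1s\Big(1+\frac hs\Big).$$
Thus $s$ is the mean service distance, and $\Theta(N)$ discs of radius $s$ cover the bounding box.

**Claim 9.**

1. *Deleting a hub increases none of the six backbones, provided that the hub has degree at most two in a minimum spanning tree.*
2. *Projecting a finite set onto $C$ increases neither $\mathrm{FW}(\cdot,C)$ nor any of the six backbones.*
3. *If $Z'$ is the image of $Z$ under a map that moves points by at most $\gamma$, then $\mathrm{BBN}(Z')\le\mathrm{BBN}(Z)+2\gamma|Z'|$ for each tree-like backbone.*

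*Proof.* In the first part only MST needs the degree condition, and there we remove a leaf or shortcut two edges. The second part holds because projection is 1-Lipschitz and fixes $C$, which contains $Y$.

For Steiner trees and tours in the third part, keep one preimage of each point of $Z'$ and then move these points. For MST, the image of a spanning tree of $Z$ is connected. It therefore contains a spanning tree of $Z'$, each of whose edges has grown by at most $2\gamma$. □

### 3.1 Lower bounds

The following bounds convert additive errors into relative ones.

**Lemma 10.** *Every point of $C$ is within $2s^{1/3}$ of $X$. If $s\le1/512$, then*
$$|X|\ge cN,\qquad\mathrm{SN}(X)\ge cN,\qquad\mathrm{CBG}(X)\ge cN|Y|,\qquad\mathrm{CG}(X)\ge cN|X|,$$
*and each tree-like backbone has length at least $csN$.*

*Proof.* Let $z\in C$ and $t=d(z,X)\le1$. The set $z+\frac t2(C-z)$ lies in $C$, has area $t^2A/4$, and is at distance at least $t/2$ from $X$. Thus $t^3/8\le s$.

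Now let $s\le1/512$ and let $r$ be any point. One end $z$ of the diameter is at distance at least $1/2$ from $r$. The set $C'=z+\frac14(C-z)$ has area $A/16$ and is at distance at least $1/4$ from $r$. By Markov's inequality, a part of $C'$ of area at least $A/32$ is within $32s$ of $X$. A single hub is this close to an area of at most $64s\min\{64s,h\}$ in $C$. So at least $cN$ hubs are at distance at least $1/8$ from $r$. Taking $r$ to be the root, a supplier or a hub gives the displayed bounds.

Let $\ell=\mathrm{Steiner}(X)$, the shortest of the tree-like lengths. By the first assertion, $\ell\ge1-4s^{1/3}\ge1/2$. The $2s$-neighborhood of the tree has area at most $4s\ell+4\pi s^2$ [4, Claim 26], and by Markov's inequality it contains at least half of $C$. Hence $\ell\ge ch/s$ as well. □

We can also discard redundant hubs.

**Lemma 11.** *Every hub set $X$ has a subset $X_1$ with*
$$|X_1|=O(N/\epsilon^2),\qquad \mathrm{FW}(X_1,C)\le(1+\epsilon)sA,$$
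*such that $|X_1|=1$ or $\operatorname{diam}X_1>\epsilon s$. If $s\le\epsilon^{21}$, then $X_1$ has a subset $X_2$ with*
$$|X_2|\le|X|-\epsilon N,\qquad\mathrm{FW}(X_2,C)\le(1+O(\epsilon))sA.$$
*Neither step increases any of the six backbones.*

*Proof.* Let $X_0$ be a maximal subset of $X$ whose pairwise distances exceed $\epsilon s$. Then $|X_0|=O(N/\epsilon^2)$, and every hub is within $\epsilon s$ of $X_0$. Repeatedly delete a hub outside $X_0$ that has degree at most two in a minimum spanning tree of the current set. Call the result $X_1$. More than half the vertices of any tree have degree at most two, so $|X_1|\le2|X_0|$. The other properties of $X_1$ follow from $X_0\subset X_1$ and Claim 9. (If $X_0$ is a single point, the process continues until $X_1=X_0$.)

Suppose $s\le\epsilon^{21}$. Lemma 10, applied to $X_1$, gives $|X_1|=\Omega(N)$. We delete $\lceil\epsilon N\rceil$ more hubs, one at a time. The current number $k$ of hubs stays $\Omega(N)$, so the bounding box can be partitioned into at most $k/5$ cells of diameter $O(s)$. At each step:

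- at most $k/5$ hubs are alone in their cells;
- at most $k/5$ hubs have a Voronoi region in $C$ of area greater than $5A/k$; and
- fewer than $k/2$ hubs have degree three or more in a minimum spanning tree.

Some hub is in none of these classes. Deleting it increases no backbone. Its customers can move to another hub of the same cell, at total cost $O(sA/N)$. All the deletions together therefore cost $O(\epsilon sA)$. □

### 3.2 Upper bounds

Our list contains two kinds of hub sets, which we describe together with their labels.

**Small sets.** Let $\bar y$ be the centroid of $Y$, and let $\mu(x)$ be the mean distance from $x$ to $Y$. Form a set $\Gamma\subset C$ of $\mathrm{poly}(1/\epsilon)$ points such that:

- $\bar y\in\Gamma$;
- every point of $C$ is within $\epsilon^{120}$ of $\Gamma$; and
- every $x\in C$ with $\|x-\bar y\|\le\mu(\bar y)$ is within $\epsilon\mu(\bar y)$ of $\Gamma$.

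For this it suffices to project two square grids onto $C$ and add $\bar y$. A *small set* is a nonempty set $Z\subset\Gamma$ with at most $K=\epsilon^{-45}$ points.

Its label $\widehat{\mathrm{SN}}$ is the length of the best star rooted in $\Gamma$. Its label $\widehat{\mathrm{FW}}$ is the sum of $\mathrm{Area}(Q\cap C)\,(d(c_Q,Z)+\epsilon^{120})$ over the squares $Q$ of a grid of side $\epsilon^{120}$, where $c_Q$ is the center of $Q$. This exceeds $\mathrm{FW}(Z,C)$ by at most $2\epsilon^{120}A$. All other labels are the exact values. For Steiner trees these can be computed by Melzak's ruler-and-compass algorithm [13], which takes $2^{\mathrm{poly}(j)}$ operations on $j$ points.

**Mosaics.** Put $M=\epsilon^{-8}$. For $1\le i\le M$, the $i$th *column* is the smallest rectangle $[\frac{i-1}M,\frac iM]\times I_i$ containing the part of $C$ over $[\frac{i-1}M,\frac iM]$. Let $P$ be the union of the columns. The upper and lower boundary functions of $C$ have combined total variation at most $2h$, so
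$$\mathrm{Area}(P\setminus C)\le2h/M.\tag{12}$$

Fix a *scale* $b=2^{-j}M^{-2}$, with $j\ge0$ an integer, and put $\gamma=b/M$. We subdivide four times, each time into congruent rectangles:

1. Column $i$ is cut horizontally into $\lceil M|I_i|\rceil$ *districts*, whose sides are at most $1/M$.
2. Each district is cut vertically into $M$ *panels*.
3. A panel of height $H$ is cut into *blocks* of width $b$ and height $H/\lceil H/b\rceil$.
4. A block of height $H'$ is cut into *cells* of width $\gamma$ and height $H'/\lceil H'/\gamma\rceil$.

There are at most $M^3$ panels and at most $b^{-1}(1+2h/b)$ blocks. The blocks of a column are translates of one another. The corners of a block's cells are its *grid points*, and there are at most $(M+1)^2$ of them.

**Definition 12.** A *pattern* is a set of grid points of a block that includes the block's four corners. A *mosaic* is obtained by choosing one pattern for each panel, repeating it in every block of that panel, and projecting the union onto $C$.

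Let $S_B$ be the pattern in block $B$. For a district $D$ with center $c_D$, let $k_D=\sum_{B\subset D}|S_B|$. Let $W(S_B)$ be the sum, over the cells of $B$, of the cell's area times $d(\text{center of the cell},S_B)+\gamma$. Then
$$\mathrm{FW}(S_B,B)\le W(S_B)\le\mathrm{FW}(S_B,B)+2\gamma\,\mathrm{Area}(B).\tag{13}$$
The labels of the mosaic are
$$\hat k=\sum_Dk_D,\qquad\widehat{\mathrm{FW}}=\sum_BW(S_B),\qquad\widehat{\mathrm{BBN}}=\sum_B\mathrm{BBN}(S_B)+2Mh\quad\text{(tree-like backbones)},$$
$$\widehat{\mathrm{SN}}=\min_{D'}\sum_Dk_D\Big(\|c_D-c_{D'}\|+\frac1M\Big),\qquad\widehat{\mathrm{CBG}}=|Y|\sum_Dk_D\Big(\mu(c_D)+\frac1M\Big),$$
$$\widehat{\mathrm{CG}}=\frac12\sum_{D,D'}k_Dk_{D'}\Big(\|c_D-c_{D'}\|+\frac2M\Big).$$

**Claim 13.** *Each label of a mosaic is an upper bound on the corresponding true value.*

*Proof.* By Claim 9 we may work with the set before projection. Adjacent blocks in a column share corners, so their networks form a connected graph. Adjacent columns can be joined by an edge of length at most $h$ between two of their corners. For tours, we double these edges and shortcut the resulting connected Eulerian graph. The other bounds follow from (13) and from the fact that every point of $D$ is within $1/M$ of $c_D$. □

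> **Algorithm 1.**
>
> **Input:** A normalized convex polygon $C$, a set $Y\subset C$, an integer $k_0$, and $\epsilon$.
>
> **Output:** The labelled list of Theorem 7.
>
> 1. Compute $\Gamma$, the districts, and the numbers $\mu(c_D)$.
> 2. Output every small set, with its labels.
> 3. For each scale $b\ge1/k_0$, output every assignment of patterns to panels, with the labels of the resulting mosaic.

There are $2^{\mathrm{poly}(1/\epsilon)}$ small sets, $2^{\mathrm{poly}(1/\epsilon)}$ mosaics per scale, and $O(\log 2k_0)$ scales. All blocks of a panel contribute equally to the labels, so each mosaic is labelled in $2^{\mathrm{poly}(1/\epsilon)}$ operations. The normalization takes $O(n)$ operations, and projecting a point onto $C$ takes $O(\log n)$. This gives the time and size bounds of Theorem 7.

## 4 Proof of the approximation guarantee

It remains to prove (11). Fix $X$ with $|X|\le k_0$. We distinguish two cases according to its mean service distance $s$.

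### 4.1 The case $s>\epsilon^{21}$

Here $N\le2\epsilon^{-42}$, so the set $X_1$ of Lemma 11 has at most $K$ points. We replace it by a small set.

Suppose $|X_1|\ge2$. Then $\operatorname{diam}X_1>\epsilon^{22}$. So every backbone of $X_1$ is longer than $\epsilon^{22}$, and $\mathrm{CBG}(X_1)>\epsilon^{22}|Y|$. Move each hub, and the root of the star, to a nearest point of $\Gamma$. This adds at most $K|Y|\epsilon^{120}$ to CBG, at most $2K^2\epsilon^{120}=2\epsilon^{30}$ to each other backbone, and at most $\epsilon^{120}A$ to FW. All of these are relative errors of $O(\epsilon)$.

Suppose $X_1=\{x\}$. For a single hub in $\Gamma$, every backbone label except $\widehat{\mathrm{CBG}}$ is zero. So we need only a point $z\in\Gamma$ with $\|z-x\|\le\epsilon^{22}$ and $\mu(z)\le(1+2\epsilon)\mu(x)$. The function $\mu$ is 1-Lipschitz and $\|x-\bar y\|\le\mu(x)$, whence $\mu(\bar y)\le2\mu(x)$.

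- If $\mu(x)\ge\epsilon^{23}$, take the point of $\Gamma$ nearest to $x$.
- If $\mu(\bar y)\le\mu(x)<\epsilon^{23}$, take $z=\bar y$.
- Otherwise $\mu(x)<\epsilon^{23}$ and $\|x-\bar y\|\le\mu(\bar y)$. Take $z\in\Gamma$ within $\epsilon\mu(\bar y)\le2\epsilon\mu(x)$ of $x$.

### 4.2 The case $s\le\epsilon^{21}$

We convert the set $X_2$ of Lemma 11 into a mosaic. Since $s/\epsilon^5\le M^{-2}$, there is a scale $b$ with
$$s/\epsilon^5\le b<2s/\epsilon^5,\qquad\text{and hence}\qquad\epsilon^3s\le\gamma<2\epsilon^3s.$$
Lemma 10 gives $k_0\ge c/s$. Thus $b\ge1/k_0$, and Algorithm 1 considers this scale.

**Step 1: a pattern for each block.** If $h\ge b$, the *fence* $\Phi_B$ of a block $B$ is its whole boundary. If $h<b$, then $B$ spans the full height of its column, and $\Phi_B$ consists only of its two vertical sides. Put $B^\circ=B\setminus\Phi_B$. In both cases the sets $B^\circ$ are convex and pairwise disjoint, and a path in $C$ can leave $B^\circ$ only through $\Phi_B$.

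The vertical sides of all blocks have total length at most $2h/b$. When $h\ge b$, the horizontal sides have total length at most $2(1+2h/b)\le6h/b$. Therefore
$$\sum_B\mathrm{length}(\Phi_B)=O(h/b)=O(\epsilon^5sN).\tag{14}$$
There are $O(\epsilon^5N)$ blocks. The number of grid points on fences, counted block by block, is thus
$$O\big(h/(b\gamma)+\epsilon^5N\big)=O(\epsilon^2N).\tag{15}$$

Let $S_B$ consist of the grid points on $\Phi_B$, together with a nearest grid point of $B$ for each hub in $X_2\cap B^\circ$. This is a pattern, and $\sum_B|S_B|=O(N/\epsilon^2)$.

**Step 2: local cost.** Let $x\in B\cap C$. Either its nearest hub in $X_2$ lies in $B^\circ$, or the segment to that hub meets $\Phi_B$. In both cases $d(x,S_B)\le d(x,X_2)+\gamma$. A point of $B\setminus C$ is within $b$ of a corner of $B$. By (12), (13) and $b/M=\gamma$,
$$\sum_BW(S_B)\le\mathrm{FW}(X_2,C)+O(\gamma h)\le(1+O(\epsilon))sA.\tag{16}$$

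**Step 3: tree-like backbones.** Fix one of these three backbones. Extend an optimal network on $X_2$ to a network $G\subset C$ of the same kind that also visits $(0,0)$ and $(1,0)$. By Lemma 10 applied to $X_2$, this adds length $O(s^{1/3})=O(\epsilon^7)$. Neither of the two new points lies in any $B^\circ$.

For each block, form a graph from the portions of the edges of $G$ in $B^\circ$ and from the fence. Subdivide the fence at its grid points and at the ends of those portions. Each portion is connected to the fence, since $G$ is connected and leaves $B^\circ$. If $h\ge b$, the fence is itself connected. If $h<b$, its two sides are joined by part of a path in $G$ from $(0,0)$ to $(1,0)$. So the graph is connected.

When $G$ is a tour, its part in $B^\circ$ consists of arcs with both ends on the fence. Each component of the fence carries an even number of these ends. This is clear if $h\ge b$. If $h<b$, it holds because a closed curve crosses a vertical strip an even number of times. We can therefore make all degrees even by duplicating a subset of the fence edges.

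Let $Z_B$ consist of $X_2\cap B^\circ$ and the vertices on the fence. For all three backbones we have shown that
$$\mathrm{BBN}(Z_B)\le\mathrm{length}(G\cap B^\circ)+2\,\mathrm{length}(\Phi_B),$$
where the length of $G$ is counted with multiplicity. For MST, note that the graph has no vertices outside $Z_B$.

Rounding to nearest grid points maps $Z_B$ onto $S_B$. By Claim 9 this costs at most $2\gamma|S_B|$, however often $G$ meets the fence. We sum over the blocks and use (14), $\gamma N/\epsilon^2=O(\epsilon sN)$ and $sN\ge1$, to get
$$\sum_B\mathrm{BBN}(S_B)\le\mathrm{BBN}(X)+O(\epsilon sN).\tag{17}$$

**Step 4: one pattern per panel.** Associate with a pattern $S$ the nonnegative vector
$$v(S)=\big(|S|,\ \mathrm{Steiner}(S),\ \mathrm{MST}(S),\ \mathrm{TSP}(S),\ W(S)\big)\in\mathbb R^5.$$
Fix a district, and identify its blocks by translation. By Carathéodory's theorem, the average of $v(S_B)$ over these blocks is a convex combination $\sum_{i=1}^6\lambda_iv(S_i)$ of the vectors of six patterns. Assign $S_i$ to $\lfloor M\lambda_i\rfloor$ of the district's $M$ panels. In each coordinate, the total of $v$ over these panels is at most the original total for the district.

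Fewer than six panels remain, and we give them the pattern consisting of the four corners. Each of their blocks contributes four points, at most $4b$ to each length, and at most $2b\,\mathrm{Area}(B)$ to $W$. These blocks form at most a fraction $6/M$ of each district. Over all districts they add $O(\epsilon^5N)$ points, $O((1+h/b)/M)=O(\epsilon sN)$ to each length, and $O(\gamma h)$ to $W$.

We now have a mosaic from the list, and it still satisfies (16) and (17). Its label $\widehat{\mathrm{FW}}$ is therefore as required. Since $2Mh\le2\epsilon^{13}h/s=O(\epsilon sN)$, Lemma 10 shows that its tree-like labels are at most $(1+O(\epsilon))\mathrm{BBN}(X)$.

**Step 5: the remaining labels.** Let $k_D^0=\sum_{B\subset D}|X_2\cap B^\circ|$. By (15) and Step 4, there are numbers $e_D\ge0$ with
$$k_D\le k_D^0+e_D,\qquad\sum_De_D=O(\epsilon^2N).$$
The hubs deleted in Lemma 11 make room for this excess:
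$$\hat k\le|X|-\epsilon N+O(\epsilon^2N)\le|X|.$$

Moving a hub of $X_2$, or the root of its star, to the center of its district changes any distance from it by at most $1/M$. All distances in $P$ are at most $2$, and $|X_2|/M=O(\epsilon^6N)$. Consequently
$$\widehat{\mathrm{SN}}\le\mathrm{SN}(X_2)+O(\epsilon^2N),\qquad\widehat{\mathrm{CBG}}\le\mathrm{CBG}(X_2)+O(\epsilon^2N|Y|),$$
$$\widehat{\mathrm{CG}}\le\mathrm{CG}(X_2)+O(\epsilon^2N|X|).$$
By Lemmas 10 and 11, each of these is at most $1+O(\epsilon)$ times the corresponding length for $X$. This proves (11), and with it Theorem 7. □

### 4.3 Summary table

| Backbone network | Ratio reported in [4] | Corollary 8 |
|---|---|---|
| Steiner tree, MST | 3.12 | $1+\epsilon$ |
| TSP | 3.70 | $1+\epsilon$ |
| Star | 5.86 | $1+\epsilon$ |
| Complete graph | 7.69 | $1+\epsilon$ |
| Complete bipartite graph, $Y\subset C$ | none | $1+\epsilon$ |
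| VRP | none | $5/2+\epsilon$ |

*Table 1: Approximation ratios for uniform demand in a convex polygon with at most $k_0$ hubs.*

## 5 Conclusions

For six backbone topologies, problem (1) on a convex polygon can be solved to any fixed accuracy in time that is nearly linear in the size of the input and the permitted number of hubs. For the complete graph on a fixed region with Lipschitz boundary, the asymptotic optimum is determined by the single equation (10).

We leave open whether capacitated vehicle tours also admit an approximation scheme. Step 4 of Section 4.2 rearranges blocks freely within a district, which preserves the connectivity of a tree or a tour but not the loads of individual vehicles. It would also be useful to reduce the dependence on $\epsilon$, and to extend the scheme to the multi-level networks of [4].
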